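# A Short Convergence Analysis of Stochastic Momentum Methods for Non-smooth Non-Convex FCCO

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, Wang, Yang, Lin and Yang proved that two stochastic momentum methods, SONEX and ALEXR2, solve non-smooth non-convex finite-sum coupled compositional optimization (FCCO) in $O(\epsilon^{-5})$ and $\tilde O(\epsilon^{-5})$ iterations, respectively. We give short, self-contained proofs of both theorems, including their dependence on the number of blocks and the batch sizes. We never estimate the distance between the momentum vector and the gradient. For SONEX, it suffices to bound the length of this vector, and two elementary lemmas replace four imported ones. For ALEXR2, the dual extrapolation is a negligible perturbation, so the inner loop reduces to two convexity inequalities whose cross terms cancel. Only textbook facts, chiefly about Moreau envelopes, are used without proof.

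## 1 Introduction

The subject of this paper is the FCCO problem
$$
\min_{w\in\mathbb R^d}F(w):=\frac1n\sum_{i=1}^n f_i(g_i(w)),\qquad g_i(w)=\mathbb E\,g_i(w,\xi_i)\in\mathbb R^{d_1},\tag{1}
$$
with Lipschitz but non-smooth outer functions $f_i$. An iteration may probe $B_1$ of the $n$ blocks, using batches of $B_2$ samples.

Chen et al. [1] lowered the complexity of (1) from the $O(\epsilon^{-6})$ of Hu et al. [2] to $O(\epsilon^{-5})$. Their main theorem [1, Theorem 4.7] treats smooth inner functions with the single-loop method SONEX. A companion theorem [1, Theorem 4.10] treats weakly convex inner functions with the double-loop method ALEXR2. We reprove both. Table 1 compares the arguments.

**Table 1.** Ingredients of the proofs.

| Part | Proof in [1] | This paper |
|---|---|---|
| SONEX, momentum | Descent lemma [6] and gradient-error recursion [3] | Lemma A.1 |
| SONEX, inner estimates | Error recursion and increment bound [4] | Lemma B.1, with no increment bound |
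| SONEX, conclusion | Weighted sum of four inequalities | One substitution |
| ALEXR2, inner loop | Modification of the duality-gap analysis of [5] | Lemma C.1, with no duality gap |
| ALEXR2, outer loop | Descent lemma and a second gradient-error recursion | Lemma A.1 again |

**Novelty.** The proofs in [1] regard the momentum vector $v_t$ as a gradient estimator and control its error. We use only its length. Let $h_t$ be the conditional mean of the stochastic direction and $b_t$ its bias. In a time-averaged $L^2$ norm, SONEX satisfies
$$
\max\{\|v\|_T,\|h\|_T\}\le 2\|b\|_T+O(\epsilon),\qquad \|b\|_T\le\tfrac14\|v\|_T+O(\epsilon).
$$
Thus a small bias gives short steps, and short steps give a small bias. Since $2\cdot\frac14<1$, all three norms are $O(\epsilon)$, and so is the norm of the gradient $h-b$.

For ALEXR2, the analysis in [1, 5] telescopes the extrapolation terms and absorbs their remainders into primal and dual increments. But extrapolation contributes an error of the order of the primal step size, and stochastic subgradients already cause an error of that order. A one-line bound therefore replaces this part of the analysis.

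**Contributions and Significance.** The complete proof for SONEX is in Appendices A.1 and B. It also gives an explicit bound, (9), for general parameters. The proof for ALEXR2 adds one lemma, in Appendix C. The remarks after the theorems compare our statements with those printed in [1].

## 2 Related work

**FCCO.** SONEX combines the momentum step of SOX [3] with the MSVR estimator of Jiang et al. [4, 7]. Lemma B.1 is their error bound, and the cancellation behind it is their idea. We derive it from a single orthogonality relation. Recent compositional analyses [7, 8] continue to treat momentum as a gradient estimator, and [8] also works with time-averaged errors.

The inner loop of ALEXR2 is the method ALEXR of Wang and Yang [5]. We take from them the primal form of the dual update and the distance-plus-Bregman potential. They also observed that extrapolation does not improve their rate for merely convex problems with non-smooth inner functions.

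**Momentum methods.** The auxiliary sequence in Lemma A.1 comes from the heavy-ball analysis of Ghadimi et al. [9] and was used for stochastic methods in [10, 11]. The closest argument is that of Liu et al. [11], who combine it with the reduced variance of the momentum vector for unbiased gradients. Their proof bounds the deviation of this vector from the gradient and uses a Lyapunov function containing all past steps. Lemma A.1 needs neither, and it allows a bias.

**Smoothing techniques.** Moreau envelopes are a standard tool in weakly convex optimization [12, 13]. Their use for (1), the stationarity notion below and both algorithms are due to [1]. Proposition 4.1 uses the classical penalization argument for metric regularity [14].

## 3 Preliminaries

Norms are Euclidean or operator norms, $\nabla g_i(w)\in\mathbb R^{d\times d_1}$, and $\partial$ denotes the regular subdifferential. A function $\phi$ is $\rho$-weakly convex if $\phi+\frac\rho2\|\cdot\|^2$ is convex, and $L$-smooth if its derivative is $L$-Lipschitz.

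We use the following standard fact; see [13]. Let $\phi$ be real-valued and $\rho$-weakly convex, and let $0<\lambda<1/\rho$. The minimum defining $\phi_\lambda(u):=\min_q\{\phi(q)+\frac1{2\lambda}\|q-u\|^2\}$ is attained at a unique point $\operatorname{prox}_{\lambda\phi}(u)$. The envelope $\phi_\lambda$ is $\max\{\frac1\lambda,\frac{\rho}{1-\lambda\rho}\}$-smooth, is convex if $\phi$ is, and satisfies
$$
\nabla\phi_\lambda(u)=\frac{u-\operatorname{prox}_{\lambda\phi}(u)}{\lambda}\in\partial\phi(\operatorname{prox}_{\lambda\phi}(u)).\tag{2}
$$

**Definition 3.1** ([1]). A point $w$ is *nearly $\epsilon$-stationary* for $\Phi$ if some $w'$ with $\|w'-w\|\le\epsilon$ has $\operatorname{dist}(0,\partial\Phi(w'))\le\epsilon$. It is an *approximate $\epsilon$-stationary* point of (1) if there are $q_i$ and $y_i\in\partial f_i(q_i)$ with
$$
\max_i\|q_i-g_i(w)\|\le\epsilon,\qquad \Big\|\frac1n\sum_i\nabla g_i(w)y_i\Big\|\le\epsilon .
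$$

**Assumption 3.2.** $F$ is bounded below, each $f_i$ is $C_f$-Lipschitz, each $g_i$ is $C_g$-Lipschitz, and one of the following holds for all $i$.

- **A1.** $f_i$ is $\rho_f$-weakly convex and $g_i$ is $L_g$-smooth.
- **A2.** $f_i$ is convex and $g_i$ is $L_g$-smooth.
- **A3.** $f_i$ is convex and non-decreasing, and the components of $g_i$ are $\rho_g$-weakly convex.

**Assumption 3.3.** The oracles $g_i(w,\xi)$ and $\nabla g_i(w,\xi)$ are unbiased for $g_i(w)$ and $\nabla g_i(w)$, with mean squared errors at most $\sigma_0^2$ and $\sigma_1^2$. Under A3, the columns of $\nabla g_i(w)$ are subgradients of the components of $g_i$.

Throughout, put
$$
p=B_1/n,\qquad C^2=C_g^2+\sigma_1^2,\qquad M=C_fC.
$$

**Assumption 3.4** (for SONEX only). $\mathbb E\|g_i(w,\xi)-g_i(w',\xi)\|^2\le C^2\|w-w'\|^2$.

**Remark.** The lower bound on $F$ is implicit in [1]. Assumption 3.4 is printed there with a first moment, but the lemma of [4] to which it is applied requires the second moment. It also follows from Assumptions 3.2 and 3.3 whenever $\nabla g_i(\cdot,\xi)$ is the derivative of $g_i(\cdot,\xi)$: integrate $\mathbb E\|\nabla g_i(x,\xi)^\top(w-w')\|^2\le C^2\|w-w'\|^2$ along the segment and apply Jensen's inequality.

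Index sets are uniform $B_1$-subsets of $\{1,\dots,n\}$. Data batches $\mathcal S_i$ consist of fresh i.i.d. samples, and $g_i(w,\mathcal S_i)$ denotes a batch average. We take $\epsilon\le1$. Constants in $O(\cdot)$ and $\Theta(\cdot)$ may depend on the constants above and on the initialization, but not on $\epsilon,n,B_1,B_2$.

The output index $\tau$ is uniform on $\{0,\dots,T-1\}$. For the convention $\tau\in\{1,\dots,T\}$ of [1], apply our bounds with horizon $T+1$, at the cost of a factor $2$.

## 4 Smoothing of Non-smooth FCCO

Both methods work with $F_\lambda(w):=\frac1n\sum_i f_{i,\lambda}(g_i(w))$, where $\lambda=\epsilon/C_f$. Under A1, we take $\epsilon$ small enough that $\lambda\rho_f\le\frac12$. Then $f_{i,\lambda}$ is $\frac1\lambda$-smooth, $\|\nabla f_{i,\lambda}\|\le C_f$, and $F-\lambda C_f^2/2\le F_\lambda\le F$. If the $g_i$ are smooth, the chain rule shows that $F_\lambda$ is $L_F$-smooth with $L_F=C_g^2/\lambda+C_fL_g=\Theta(1/\epsilon)$.

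As noted in [1], **the bound $\|\nabla F_\lambda(w)\|\le\epsilon$ makes $w$ an approximate $\epsilon$-stationary point**. Indeed, take $q_i=\operatorname{prox}_{\lambda f_i}(g_i(w))$ and $y_i=\nabla f_{i,\lambda}(g_i(w))$, and use (2). Under a rank condition, near stationarity follows.

**Proposition 4.1.** Assume A1. Let $w$ be an approximate $\epsilon$-stationary point such that $\|\sum_i\nabla g_i(w)a_i\|^2\ge\delta\sum_i\|a_i\|^2$ for all $a_1,\dots,a_n$. If $4nL_g\epsilon<\delta$, then some $w'$ satisfies
$$
\|w'-w\|\le2\sqrt{n/\delta}\,\epsilon,\qquad \operatorname{dist}(0,\partial F(w'))\le\big(1+2C_fL_g\sqrt{n/\delta}\big)\epsilon .
$$

This is the conversion used in [1, Theorem 4.4 and Corollary 4.8]. It is proved in Appendix A.2 and is not needed for the two theorems below.

### 4.1 The Single-loop Method for Smooth Inner Functions

**Algorithm 1 (SONEX).** Start from $w_{-1}=w_0$ and $v_0$. Let $u_{i,0}$ be an average of $B_0$ samples of $g_i(w_0,\xi)$. At step $t$, draw an index set $\mathcal B_t$ and batches $\mathcal S_i$ of size $B_2$. For $i\in\mathcal B_t$, set
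$$
u_{i,t+1}=(1-\gamma)u_{i,t}+\gamma g_i(w_t,\mathcal S_i)+\gamma'\big(g_i(w_t,\mathcal S_i)-g_i(w_{t-1},\mathcal S_i)\big),
$$
and leave the other blocks unchanged. With $G_t=\frac1{B_1}\sum_{i\in\mathcal B_t}\nabla g_i(w_t,\mathcal S_i)\nabla f_{i,\lambda}(u_{i,t})$, update
$$
v_{t+1}=(1-\beta)v_t+\beta G_t,\qquad w_{t+1}=w_t-\eta v_{t+1}.\tag{3}
$$

**Theorem 4.2.** Let Assumptions 3.2 (A1), 3.3 and 3.4 hold. With suitable constants, set
$$
\beta=\Theta(\min\{B_1,B_2\}\epsilon^2)\le1,\quad \gamma=\Theta(B_2\epsilon^4)\le\tfrac12,\quad \eta=\Theta\Big(\frac{B_1\min\{\sqrt{B_2},n\}}{n}\epsilon^3\Big),
$$
$\gamma'=1-\gamma+\frac{n-B_1}{B_1(1-\gamma)}$ and $B_0=\lceil\epsilon^{-3}\rceil$. Then SONEX achieves $\mathbb E\|\nabla F_\lambda(w_\tau)\|^2\le\epsilon^2$, and hence approximate $\epsilon$-stationarity in expectation, with
$$
T=O\Big(\frac{n}{B_1\min\{\sqrt{B_2},n\}}\,\epsilon^{-5}\Big).
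$$

**Remark.** For $B_2=O(n^2)$, these are the parameters and the rate $O(\frac{n}{B_1\sqrt{B_2}}\epsilon^{-5})$ of [1, Theorem 4.7]. The proof there needs the same restriction, at the step where it simplifies a minimum of three step sizes to $\frac{B_1\sqrt{B_2}}n\epsilon^3$. Appendix D shows that this step size can fail if $B_2$ is unrestricted. The initial batch size and the mean-square guarantee are also those of the proof in [1].

### 4.2 The Double-loop Method for Smooth or Weakly Convex Inner Functions

Assume A2 or A3. Put $\rho=\sqrt{d_1}C_f\rho_g$, with $L_g$ in place of $\rho_g$ under A2. Every $y=\nabla f_{i,\lambda}(u)$ has $\|y\|\le C_f$, and $y\ge0$ under A3. Hence $\langle y,g_i(\cdot)\rangle$ is $\rho$-weakly convex, and its subgradient $\nabla g_i(\cdot)y$ has norm at most $C_fC_g$. Since $f_{i,\lambda}$ is the supremum of its tangents, $F_\lambda$ is $\rho$-weakly convex too.

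Fix a constant $\nu\in(0,1/\rho)$ and put $\mu=1/\nu-\rho$. The envelope $F_{\lambda,\nu}:=(F_\lambda)_\nu$ is $L_\nu$-smooth with $L_\nu=\max\{\frac1\nu,\frac\rho{1-\nu\rho}\}$.

**Algorithm 2 (ALEXR2).** Run (3) with $v_0=0$, step size $\alpha$ and $G_t=(w_t-z_K)/\nu$. The point $z_K$ comes from an inner loop started at $z_{-1}=z_0=w:=w_t$, with initial values $u_{i,0}$. At inner step $k$, draw $\mathcal B_k$ and independent batches $\mathcal S_i,\mathcal S_i'$ of size $B_2$. For $i\in\mathcal B_k$, set
$$
\begin{aligned}
\tilde g_i&=g_i(z_k,\mathcal S_i)+\theta\big(g_i(z_k,\mathcal S_i)-g_i(z_{k-1},\mathcal S_i)\big),\\
u_{i,k+1}&=(1-\hat\gamma)u_{i,k}+\hat\gamma\tilde g_i,\qquad y_{i,k+1}=\nabla f_{i,\lambda}(u_{i,k+1}),
\end{aligned}
$$
and leave the other blocks unchanged. Then set
$$
H_k=\frac1{B_1}\sum_{i\in\mathcal B_k}\nabla g_i(z_k,\mathcal S_i')y_{i,k+1},\qquad z_{k+1}=z_k-\hat\eta\Big(H_k+\frac{z_k-w}\nu\Big).
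$$
Here $\hat\gamma=\frac\gamma{1+\gamma}$ and $\hat\eta=\frac{\eta\nu}{\eta+\nu}$. The $u$-update is the implementation of the dual step given in [1, Section 4.2], and the $z$-update is the closed form of the primal proximal step.

Write $z^*=\operatorname{prox}_{\nu F_\lambda}(w)$, $u_i^*=g_i(z^*)$, $y_i^*=\nabla f_{i,\lambda}(u_i^*)$, and
$$
D_i(u)=f_{i,\lambda}(u)-f_{i,\lambda}(u_i^*)-\langle y_i^*,u-u_i^*\rangle\ge0 .
$$

**Assumption 4.3.** There is a constant $\bar D$ such that every inner loop starts with $D_i(u_{i,0})\le\bar D$ for all $i$.

By Fenchel's equality, $D_i(u_{i,0})$ is the Bregman divergence of the conjugate of $f_{i,\lambda}$ between $y_i^*$ and $\nabla f_{i,\lambda}(u_{i,0})$. So Assumption 4.3 follows from [1, Assumption 4.9].

**Theorem 4.4.** Let Assumptions 3.2 (A2 or A3), 3.3 and 4.3 hold, and fix $\beta\in(0,1]$. There is $\theta\in(0,1)$ with $1-\theta=O(\epsilon^2)$ such that ALEXR2 with
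$$
\eta=\frac{1-\theta}{\theta\mu},\quad\gamma=\frac{(1-\theta)n}{B_1},\quad\alpha=\frac\beta{2L_\nu},\quad K=\tilde O\Big(\frac n{B_1B_2\epsilon^3}+\frac1{\epsilon^2}+\frac n{B_1}\Big)
$$
returns a nearly $\epsilon$-stationary point of $F_\lambda$ in expectation after $T=O(\epsilon^{-2})$ outer iterations.

**Remark.** The term $n/B_1$ also occurs in [1, Theorem C.1], where it is dropped as being of lower order. It is dominated when $B_2\le\epsilon^{-3}$. The total count is then $\tilde O(\frac n{B_1B_2\epsilon^5}+\frac1{\epsilon^4})$, within the bound of [1, Theorem 4.10].

In two places we follow the proof in [1] rather than its main text. The printed theorem has $1/\lambda$ in place of $1/\mu$ in $\eta$, and the pseudocode has an extra factor $\beta$ in $G_t$. The latter only replaces $\alpha$ by $\alpha\beta$, which our proof also allows.

## 5 Conclusions and Discussion

Both $\epsilon^{-5}$ theorems of [1] follow from one momentum lemma, together with one further lemma for each algorithm. The proof also shows what momentum does in SONEX: it makes the steps short enough for the inner values to be tracked to accuracy $\epsilon^2$. We have not revisited the application to constrained problems in [1], or the separate theorem in its Appendix E on Adam-type steps. Lemma A.1 uses a constant step size.

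## A Proofs of Technical Lemmas

### A.1 The Momentum Lemma

Let $\mathbb E_t$ denote expectation given everything before step $t$. For a random sequence $(a_t)$, define
$$
\|a\|_T^2:=\frac1T\sum_{t=0}^{T-1}\mathbb E\|a_t\|^2=\mathbb E\|a_\tau\|^2 .
$$
This is an $L^2$ norm, so the triangle and Cauchy–Schwarz inequalities apply.

**Lemma A.1.** Let $\Phi$ be $L$-smooth and bounded below. Run (3) with $\beta\in(0,1]$, $0<\eta\le\frac\beta{2L}$ and square-integrable $G_t$. Write $h_t=\mathbb E_tG_t=\nabla\Phi(w_t)+b_t$, and suppose that $\mathbb E\|G_t-h_t\|^2\le s^2$. Put
$$
x_t=w_t-\frac{\eta(1-\beta)}\beta v_t,\qquad R^2=\frac{\Phi(x_0)-\inf\Phi}{\eta T}+\beta s^2+\frac{\|v_0\|^2}{\beta T}.
$$
Then
$$
\|v\|_T\le2R+2\|b\|_T,\qquad\|\nabla\Phi(w)\|_T\le2R+3\|b\|_T .\tag{4}
$$

*Proof.* Let $N^2=\|h\|_T^2+R^2$. Separating the noise and using convexity of $\|\cdot\|^2$ gives
$$
\mathbb E\|v_{t+1}\|^2\le(1-\beta)\mathbb E\|v_t\|^2+\beta\,\mathbb E\|h_t\|^2+\beta^2s^2 .
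$$
Summing over $t$ yields $\|v\|_T\le N$.

By (3), $x_{t+1}=x_t-\eta G_t$. Smoothness and $L\eta\le\beta/2$ therefore give
$$
\mathbb E\Phi(x_{t+1})\le\mathbb E\Phi(x_t)-\eta\,\mathbb E\langle\nabla\Phi(x_t),h_t\rangle+\tfrac{\eta\beta}4\big(\mathbb E\|h_t\|^2+s^2\big),
$$
as well as $\|\nabla\Phi(x_t)-h_t\|\le\frac{1-\beta}2\|v_t\|+\|b_t\|$. Sum over $t$, divide by $\eta T$ and apply Cauchy–Schwarz:
$$
\|h\|_T^2\le R^2+\tfrac\beta4\|h\|_T^2+\big(\tfrac{1-\beta}2\|v\|_T+\|b\|_T\big)\|h\|_T\le R^2+\tfrac12N^2+\|b\|_TN .
$$
Thus $N^2\le4R^2+2\|b\|_TN$, so $N\le2R+2\|b\|_T$. Both claims follow, since $\nabla\Phi(w_t)=h_t-b_t$. ∎

### A.2 Proof of Proposition 4.1

Stack the $g_i$ into $g$ and the points $q_i$ of Definition 3.1 into $q$. Let $w'$ minimize the continuous coercive function
$$
x\mapsto\|g(x)-q\|+\tfrac{\sqrt\delta}2\|x-w\|.
$$
Comparison with $x=w$ gives $\|w'-w\|\le2\sqrt{n/\delta}\,\epsilon$. Since $\nabla g$ is $\sqrt nL_g$-Lipschitz, every unit vector $a$ satisfies
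$$
\|\nabla g(w')a\|\ge\sqrt\delta-2nL_g\epsilon/\sqrt\delta>\sqrt\delta/2 .
$$
If $g(w')\ne q$, the first term of the function has a gradient of norm greater than $\sqrt\delta/2$ at $w'$. The second term is $\frac{\sqrt\delta}2$-Lipschitz, so this contradicts minimality.

Hence $g(w')=q$, and $\frac1n\sum_i\nabla g_i(w')y_i\in\partial F(w')$. This vector has norm at most $\epsilon+C_fL_g\|w'-w\|$. ∎

## B Convergence Analysis of SONEX

**Lemma B.1.** Let Assumptions 3.2–3.4 hold, let $0<\gamma\le\frac12$, and take $\gamma'$ as in Theorem 4.2. Then for every $i$,
$$
\|u_i-g_i(w)\|_T\le S+\frac{4C\eta}{p\sqrt\gamma}\|v\|_T,\qquad S^2:=\sigma_0^2\Big(\frac{2\gamma}{B_2}+\frac1{B_0p\gamma T}\Big).\tag{5}
$$

*Proof.* Drop the index $i$. Let $I$ indicate that this block is sampled at step $t$, and regard its batch $\mathcal S$ as drawn independently of $I$. Put
$$
e_t=u_t-g(w_{t-1}),\quad\zeta=g(w_{t-1},\mathcal S)-g(w_{t-1}),\quad Y=g(w_t,\mathcal S)-g(w_{t-1},\mathcal S).
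$$
With $\kappa:=\gamma+\gamma'=\frac{1-p\gamma}{p(1-\gamma)}\in[\frac1p,\frac2p]$, the update reads
$$
e_{t+1}=(1-\gamma I)e_t+\gamma I\zeta+(\kappa IY-\mathbb E_tY).\tag{6}
$$
The first term is orthogonal in $L^2$ to the other two, because $\mathbb E_t\zeta=0$ and
$$
\mathbb E[(1-\gamma I)(\kappa I-1)]=p(1-\gamma)\kappa-(1-p\gamma)=0 .
$$
By Assumption 3.4 and $\|w_t-w_{t-1}\|\le\eta\|v_t\|$,
$$
\mathbb E_t\|\kappa IY-\mathbb E_tY\|^2=p\kappa^2\mathbb E_t\|Y\|^2-(2p\kappa-1)\|\mathbb E_tY\|^2\le\frac{4C^2\eta^2}p\|v_t\|^2 .
$$
So (6) gives
$$
\mathbb E_t\|e_{t+1}\|^2\le(1-p\gamma)\|e_t\|^2+\frac{2p\gamma^2\sigma_0^2}{B_2}+\frac{8C^2\eta^2}p\|v_t\|^2 .
$$
Summing and using $\mathbb E\|e_0\|^2\le\sigma_0^2/B_0$, we obtain $\|e\|_T^2\le S^2+\frac{8C^2\eta^2}{p^2\gamma}\|v\|_T^2$. Finally, $\|u_t-g(w_t)\|\le\|e_t\|+C\eta\|v_t\|$ and $\sqrt8+1\le4$. ∎

**Proof of Theorem 4.2.** We apply Lemma A.1 to $\Phi=F_\lambda$, with
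$$
\eta=\min\Big\{\frac\beta{2L_F},\ \frac{\lambda p\sqrt\gamma}{16C^2}\Big\}.\tag{7}
$$
Since $u_{i,t}$ is known before step $t$, we have $h_t=\frac1n\sum_i\nabla g_i(w_t)\nabla f_{i,\lambda}(u_{i,t})$. Index sampling contributes at most $C_f^2C_g^2/B_1$ to the variance of $G_t$, and data sampling at most $C_f^2\sigma_1^2/B_2$. So we may take $s^2=M^2/\min\{B_1,B_2\}$.

Smoothness of $f_{i,\lambda}$ gives $\|b_t\|\le\frac C{\lambda n}\sum_i\|u_{i,t}-g_i(w_t)\|$. By (5) and (7), and then (4),
$$
\|b\|_T\le\frac{CS}\lambda+\frac14\|v\|_T\le\frac{CS}\lambda+\frac R2+\frac12\|b\|_T .\tag{8}
$$
Hence $\|b\|_T\le R+2CS/\lambda$, and (4) yields
$$
\big(\mathbb E\|\nabla F_\lambda(w_\tau)\|^2\big)^{1/2}\le5R+\frac{6CS}\lambda .\tag{9}
$$

It remains to insert the parameters. For a constant $c\in(0,1)$, take
$$
\beta=c\min\{B_1,B_2\}\epsilon^2,\qquad\gamma=cB_2\epsilon^4,\qquad T=\lceil1/(c\eta\epsilon^2)\rceil .
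$$
Then (7) has order $\min\{B_1,B_2,p\sqrt{B_2}\}\epsilon^3=p\min\{n,\sqrt{B_2}\}\epsilon^3$, so $\eta$ and $T$ are as stated.

In the following estimates, the implied constants do not depend on $c$. Since $\eta/\beta\le1/(2L_F)=O(1)$, we have $F_\lambda(x_0)-\inf F_\lambda=O(1)$, and each term of $R^2$ is $O(c\epsilon^2)$. Also,
$$
\frac1{B_0p\gamma T}\le\frac{c\eta\epsilon^5}{p\gamma}=O\Big(\frac{c\epsilon^6}{\sqrt\gamma}\Big)=O(\sqrt c\,\epsilon^4),
$$
so $S^2=O(\sqrt c\,\epsilon^4)$. The right side of (9) is therefore $O(c^{1/4}\epsilon)$, which is at most $\epsilon$ for small $c$. ∎

## C Convergence Analysis of ALEXR2

### C.1 The Inner Loop

In this subsection, expectations are conditional on the start of the inner loop.

**Lemma C.1.** Under the assumptions of Theorem 4.4, let $\theta\in[0,1]$, $\eta,\gamma>0$ and $\omega=\min\{2\mu\hat\eta,p\hat\gamma\}$. Then
$$
\frac12\mathbb E\|z_K-z^*\|^2\le e^{-\omega K}\Big(\frac{\nu^2M^2}2+\frac{\hat\eta\bar D}{p\hat\gamma}\Big)+\frac{\hat\eta}\omega\Big(6\hat\eta M^2+\frac{9\hat\gamma\sigma_0^2}{\lambda B_2}\Big).
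$$

*Proof.* Define
$$
A_k=\tfrac12\mathbb E\|z_k-z^*\|^2,\qquad \mathcal D_k=\frac1n\sum_i\mathbb E D_i(u_{i,k}),
$$
$$
X_k=\mathbb E\,\frac1{B_1}\sum_{i\in\mathcal B_k}\langle y_{i,k+1}-y_i^*,\,g_i(z_k)-u_i^*\rangle .
$$
As $\mathcal S_i'$ is independent of $y_{i,k+1}$, we have $\mathbb E\|H_k\|^2\le M^2$. The vector $z_{k+1}-w$ is a convex combination of $z_k-w$ and $-\nu H_k$. By induction $\mathbb E\|z_k-w\|^2\le\nu^2M^2$, and so
$$
\mathbb E\|z_{k+1}-z_k\|^2\le4\hat\eta^2M^2.\tag{10}
$$

*Primal step.* Let $r(z)=\frac1{2\nu}\|z-w\|^2$ and
$$
\ell(z)=\frac1n\sum_i\langle y_i^*,g_i(z)-u_i^*\rangle+r(z)-r(z^*).
$$
Optimality of $z^*$ and smoothness of $f_{i,\lambda}$ give
$$
0\le(F_\lambda+r)(z)-(F_\lambda+r)(z^*)\le\ell(z)+\tfrac{C_g^2}{2\lambda}\|z-z^*\|^2 .
$$
Since $\ell(z^*)=0$, the directional derivatives of $\ell$ at $z^*$ are non-negative. As $\ell$ is $\mu$-strongly convex, $\ell(z)\ge\frac\mu2\|z-z^*\|^2$.

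Each function $\langle y_{i,k+1},g_i(\cdot)\rangle+r$ is also $\mu$-strongly convex. Averaging its subgradient inequality at $z_k$ over $i\in\mathcal B_k$ gives
$$
\mathbb E\langle H_k+\nabla r(z_k),z_k-z^*\rangle\ge X_k+\mathbb E\ell(z_k)+\mu A_k\ge X_k+2\mu A_k .
$$
Expanding $\|z_{k+1}-z^*\|^2$ and using (10), we get
$$
A_{k+1}\le(1-2\mu\hat\eta)A_k-\hat\eta X_k+2\hat\eta^2M^2.\tag{11}
$$

*Dual step.* Let $i\in\mathcal B_k$. Evaluate the tangent of the convex function $D_i$ at $u_{i,k+1}$ at the two points $u_{i,k}$ and $u_i^*$, and combine with weights $1-\hat\gamma$ and $\hat\gamma$. Since $D_i(u_i^*)=0$,
$$
D_i(u_{i,k+1})\le(1-\hat\gamma)D_i(u_{i,k})+\hat\gamma\langle y_{i,k+1}-y_i^*,\,\tilde g_i-u_i^*\rangle .
$$
Write $\tilde g_i=g_i(z_k)+\theta(g_i(z_k)-g_i(z_{k-1}))+\zeta_i$. Given the past and $\mathcal B_k$, the noise $\zeta_i$ has mean zero and second moment at most $9\sigma_0^2/B_2$.

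The extrapolation term contributes at most $2C_fC_g\|z_k-z_{k-1}\|$ to the inner product. By (10), this has expectation at most $4\hat\eta M^2$. The noise contributes at most $9\hat\gamma\sigma_0^2/(\lambda B_2)$ in expectation, because $y_{i,k+1}$ lies within $\hat\gamma\|\zeta_i\|/\lambda$ of its value at $\zeta_i=0$, and that value is determined by the past. Averaging over blocks gives
$$
\mathcal D_{k+1}\le(1-p\hat\gamma)\mathcal D_k+p\hat\gamma\Big(X_k+4\hat\eta M^2+\frac{9\hat\gamma\sigma_0^2}{\lambda B_2}\Big).\tag{12}
$$

*Conclusion.* For $Q_k=A_k+\frac{\hat\eta}{p\hat\gamma}\mathcal D_k$, the terms $X_k$ in (11) and (12) cancel:
$$
Q_{k+1}\le(1-\omega)Q_k+\hat\eta\Big(6\hat\eta M^2+\frac{9\hat\gamma\sigma_0^2}{\lambda B_2}\Big).
$$
Iterate this inequality and use $\|z_0-z^*\|\le\nu C_fC_g\le\nu M$, which follows from (2). ∎

### C.2 The Outer Loop

**Proof of Theorem 4.4.** Take $1-\theta=c\min\{\epsilon^2,\,pB_2\epsilon^3,\,p\}$ for a constant $c\in(0,1)$. Then $\gamma\le1$, and
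$$
\nu(1-\theta)\le\hat\eta\le\frac{1-\theta}\mu,\qquad\frac{1-\theta}2\le p\hat\gamma\le1-\theta .
$$
So $\omega=\Theta(1-\theta)$, and $K=\lceil\omega^{-1}\log\frac1{c\epsilon^2}\rceil$ has the stated order. By (2) and Lemma C.1,
$$
\mathbb E\|G_t-\nabla F_{\lambda,\nu}(w_t)\|^2=\nu^{-2}\,\mathbb E\|z_K-z^*\|^2=O(c\epsilon^2),
$$
with an implied constant independent of $c$.

This bounds both the variance and the mean squared bias of $G_t$. Lemma A.1, with $\Phi=F_{\lambda,\nu}$, step size $\alpha$ and $T=\lceil1/(c\alpha\epsilon^2)\rceil$, now gives $\mathbb E\|\nabla F_{\lambda,\nu}(w_\tau)\|^2=O(c\epsilon^2)$.

By (2), the point $w'=\operatorname{prox}_{\nu F_\lambda}(w_\tau)$ satisfies
$$
\|w'-w_\tau\|=\nu\|\nabla F_{\lambda,\nu}(w_\tau)\|,\qquad\operatorname{dist}(0,\partial F_\lambda(w'))\le\|\nabla F_{\lambda,\nu}(w_\tau)\|.
$$
For small $c$, both have expectation at most $\epsilon$. ∎

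## D SONEX with Very Large Inner Batches

This example supports the remark after Theorem 4.2 and is not used in the proofs.

Take $n=2$, $B_1=1$, $f_i(u)=u$ and $g_{1,2}(w)=\phi(w)\pm w$, where $\phi(w)=\sqrt{1+w^2}$. Use exact oracles, $w_0=1$, $v_0=0$ and $B_2=\lceil\epsilon^{-3}\rceil$. The parameters printed in [1] are then $\beta=\Theta(\epsilon^2)$, $\gamma=\Theta(\epsilon)$ and $\eta=\Theta(\epsilon^{3/2})$. The stationarity residual is $|\phi'(w)|$, and $G_t=\phi'(w_t)+\xi_t$ with independent uniform signs $\xi_t$. We claim that no choice of $T$ gives $\mathbb E|\phi'(w_\tau)|=O(\epsilon)$ as $\epsilon\to0$.

Suppose otherwise, so that $w_\tau=O(\epsilon)$ in probability. Unrolling (3) gives
$$
w_t=1-\sum_{j=1}^ta_jG_{t-j},\qquad a_j=\eta\big(1-(1-\beta)^j\big).
$$
For $j\le m:=\lceil\epsilon^{-1.7}\rceil$ we have $a_j=\Theta(\epsilon^{3.5}j)$. Hence $\sum_{j\le m}a_j=o(1)$ and $(\sum_{j\le m}a_j^2)^{1/2}=\Theta(\epsilon^{0.95})$. In particular, $w_t=1-o(1)$ for $t\le m$, so $\Pr(\tau>m)\to1$.

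On the event $\tau>m$, write
$$
w_\tau=W-\sum_{j\le m}a_j\xi_{\tau-j}-\sum_{j\le m}a_j\phi'(w_{\tau-j}).
$$
The expected absolute value of the last sum on this event is at most $(\sum_{j\le m}a_j)\,\mathbb E|\phi'(w_\tau)|=o(\epsilon)$. Given $\tau$, the first sum is independent of $W$. By the Lindeberg central limit theorem, it is asymptotically normal with standard deviation $\Theta(\epsilon^{0.95})$. The probability that it lies within any fixed multiple of $\epsilon$ of $W$ therefore tends to zero, a contradiction. ∎
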